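# Digital Simulation, on Most Analog Inputs, of Neural Nets with One Layer of Comparably Steep Sigmoid Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constant depth neural nets whose first layer consists of standard sigmoid gates and whose other gates are piecewise linear. The weights are reals of unrestricted size and precision, and no output separation is assumed. We require that the lengths of the first-layer weight vectors lie within a polynomial factor of each other. We prove that every such net of polynomial size is simulated by a threshold circuit of polynomial size and logarithmic depth, on all inputs from $[0,1]^n$ outside a set of exponentially small volume. Hence a boolean function that such nets compute with at least an exponentially small input tolerance lies in nonuniform $TC^1$. The proof rests on a bound for the cancellation in a sum of sigmoids that is independent of its coefficients. For a fixed number of inputs and distributions of at most exponential density, these nets are also PAC-learnable in time polynomial in their size.

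**Keywords:** Neural networks, sigmoid gates, real weights, threshold circuits, exponential sums, learning complexity

## 1 Introduction

An analog gate processes a real number in one step. It is natural to ask whether a net of such gates can profit from the unlimited precision of its weights. Maass [Ma] proved that it cannot if the depth is constant and the activation functions are piecewise polynomial of bounded degree: polynomial size nets of this kind compute only boolean functions in $TC^0$. He noted that his argument gives nothing for the standard sigmoid $\sigma(u)=1/(1+e^{-u})$.

For sigmoid nets, Maass, Schnitger and Sontag [MSS] obtained a simulation under two assumptions: the weights are polynomially bounded, and the outputs for accepted and rejected inputs are separated by an inverse polynomial gap. Without these assumptions the VC-dimension is still polynomial [KM], but this yields no small circuits.

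Recently Li, Reichman, Williams and Wu [LRWW] characterized depth 2 sigmoid nets without separation when the weights are small integers. For real weights at depth 2 they bounded the magnitude that is needed, but not the precision. They point out that it is unclear whether the unrestricted model can be simulated even in P/poly. Lezeau and Lotz [LL] obtain geometric bounds that are polynomial in the width of a sigmoid layer, when the dimension is fixed and the first-layer weights come from a fixed finite grid.

The obstacle is cancellation. A sum $\sum_j a_j\sigma(w_j\cdot x+b_j)$ can be smaller than its terms by an arbitrarily large factor on the whole input domain. This happens when gates nearly coincide, when they are nearly flat, and when their exponential tails cancel. No precision that is fixed in advance then suffices to evaluate the sign term by term.

We give a simulation that allows all three effects, and in which both the number of inputs and the number of gates may grow. It applies to constant depth nets with one bottom layer of sigmoid gates and piecewise linear gates above it. The weights enter the size of the simulating circuit only through the ratio $\kappa$ of the longest to the shortest first-layer weight vector.

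The result falls short of a full answer to the question of [Ma]. Only one layer is sigmoidal, the size depends polynomially on $\kappa$, and the simulating circuit has logarithmic depth. Moreover an input set of volume $2^{-k}$ is excluded, at a cost polynomial in $k$. On boolean inputs we therefore need an input tolerance, although it may be exponentially small. The case of boolean inputs without any tolerance remains open.

In section 2 we replace the sigmoids by finite sums of exponentials, with small *relative* error for every linear combination of them. The main new step is a staggered truncation of their series expansions, which leaves certain terms of prime index exposed, so that no other gate can cancel them. In section 3 we compute signs of exponential sums digitally, and combine this with Maass' idea of treating products of weights as new parameters. Section 4 contains the application to learning. Classical tools are credited where they are used.

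**Definition 1.1** A *$\sigma$-net* $\mathcal N$ of size $S\ge2$ and depth $d$ is a feedforward net with inputs $x\in[0,1]^n$, depth $d$ and at most $S$ gates, of the following form.

- The first layer consists of gates $\sigma(u_j(x))$, where $u_j(x)=w_j\cdot x+b_j$ and $w_j\ne0$.
- Every other gate applies a piecewise linear function with at most $S$ pieces, not necessarily continuous, to an affine combination of outputs of earlier gates.
- The output $\mathcal N(x)$ is 1 if the value of the last gate is at least an outer threshold, and 0 otherwise.

All parameters are arbitrary reals. The *spread* of $\mathcal N$ is $\kappa=\max_j\|w_j\|/\min_j\|w_j\|$, with euclidean norms.

**Definition 1.2** Let $\mathcal H(t)=1$ for $t\ge0$ and $\mathcal H(t)=0$ otherwise. A *threshold circuit* consists of $\mathcal H$-gates with weights from $\{-1,0,1\}$. It receives a real input through the leading binary digits of its coordinates, and these digits count towards its size. Circuits are nonuniform.

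We write $\mathrm{poly}(\cdot)$ for a polynomial bound that depends on nothing else, except on the constant depth $d$. For a function $f$ we set $\|f\|_I=\sup_I|f|$.

## 2 A Bound for the Cancellation in Sums of Sigmoid Gates

**Theorem 2.1** *Let $u_1,\dots,u_s$ be nonconstant affine functions on $\mathbf R^n$ with spread $\kappa$, and let $k\ge1$. There is a real polynomial $p^*$ of degree $\mathrm{poly}(n,s,\kappa,k)$ with the following property. Put*
$$\tilde\sigma(u)=p^*(e^{u})\ \text{ for }u\le0,\qquad \tilde\sigma(u)=1-p^*(e^{-u})\ \text{ for }u>0 .$$
*Then for all reals $a_0,\dots,a_s$, the functions $f=a_0+\sum_j a_j\sigma(u_j)$ and $\tilde f=a_0+\sum_j a_j\tilde\sigma(u_j)$ satisfy*
$$|f(x)-\tilde f(x)|\le 2^{-k}|f(x)|$$
*for all $x\in[0,1]^n$ outside a set of volume at most $2^{-k}$.*

**Remark 2.2** The exceptional set depends on the $a_j$, but $\tilde\sigma$ does not. Outside this set $f$ and $\tilde f$ have the same sign in $\{-1,0,1\}$.

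**Proof of Theorem 2.1:** We use Cartan's minimum modulus estimate [Le, Lecture 11] in the following form, where $c$ is an absolute constant.

> **(C)** Let $G$ be holomorphic on $|z-z_0|\le6r$, and let $|G|\le2^N|G(z_0)|$ there, with $N\ge1$. For $0<\delta<1$ one has $|G(z)|\ge(\delta/2)^{cN}|G(z_0)|$ on $|z-z_0|\le r$, outside discs whose diameters sum to at most $\delta r$.

The next four lemmas are standard. Lemma 2.7 is the core of the proof.

**Lemma 2.3** *Let $Z$ be a set of at most $D$ complex numbers of modulus at most $T$, where $T\ge1$. Let $0<\eta\le1$, and let $\psi$ be holomorphic with $|\psi|\le1$ on the closed $\eta$-neighborhood of $Z$. Then $\psi$ agrees on $Z$ with a polynomial of degree less than $D$ whose coefficients have total modulus at most $D^2(2T/\eta)^D$.*

**Proof:** Cauchy's formula on the boundary of the neighborhood bounds a divided difference at $l$ nodes by $D\eta^{1-l}$. Insert this into Newton's interpolation formula. ∎

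**Lemma 2.4** (a weak form of the inequalities of Turán and Nazarov [Na]) *Let $h(z)=\sum_{i\le D}c_ie^{\lambda_iz}$, with complex $c_i$ and real frequencies $|\lambda_i|\le\Omega$, where $\Omega\ge1$. Let $I$ be a real interval of length 1, and let $0<\delta,\eta<1$.*

*a) At distance at most $R$ from $I$ one has $|h^{(l)}(z)|\le2^{\mathrm{poly}(D,\Omega,R,l)}\|h\|_I$.*

*b) On $I$, outside a set of measure $\delta$, one has $|h(t)|\ge(\delta/2)^{\mathrm{poly}(D,\Omega)}\|h\|_I$.*

*c) If $\psi$ is holomorphic with $|\psi|\le1$ on the closed $\eta$-neighborhood of the frequencies, then $\|\sum_i\psi(\lambda_i)c_ie^{\lambda_it}\|_I\le(2/\eta)^{\mathrm{poly}(D,\Omega)}\|h\|_I$.*

**Proof:** Let $t_0$ be the left end of $I$ and let $Y=\max_{l<D}|h^{(l)}(t_0)|$. Interpolating $z^l$ at the frequencies by Lemma 2.3 gives
$$|h^{(l)}(t_0)|\le D^2(2\Omega)^D(1+\Omega)^l\,Y\qquad\text{for all } l .$$
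The Taylor series now yields a) with $Y$ in place of $\|h\|_I$.

On $[t_0,t_0+\epsilon]$, with $\epsilon\le1$, the Taylor polynomial of degree $D-1$ has norm at least $Y(\epsilon/2D^2)^{D-1}$, by Markov's inequality. The remainder is at most $Y\epsilon^D2^{\mathrm{poly}(D,\Omega)}$. A suitable $\epsilon=2^{-\mathrm{poly}(D,\Omega)}$ gives $Y\le2^{\mathrm{poly}(D,\Omega)}\|h\|_I$, which proves a).

Part b) follows from a) and (C). The sum in c) equals $q(d/dt)h$, where $q$ interpolates $\psi$ at the frequencies. Hence c) follows from a) and Lemma 2.3. ∎

**Lemma 2.5** *Let $P_m=\sum_j a_j\tau_j^m$ be a sum of at most $s$ terms with $0<\tau_j\le\theta$. For integers $0\le m_1<\dots<m_s<m$,*
$$|P_m|\le m^{s^2}\sum_{i=1}^s\theta^{m-m_i}|P_{m_i}| .$$

**Proof:** Merge equal nodes, so that $\tau_1>\dots>\tau_r$ with $r\le s$. Solve $\tau_j^m=\sum_{i\le r}\gamma_i\tau_j^{m_i}$ for $j\le r$ by Cramer's rule. Then $|\gamma_i|=s_{\lambda'}(\tau)/s_\lambda(\tau)$ is a quotient of Schur polynomials. Here $\lambda$ belongs to the exponent set $\{m_1,\dots,m_r\}$, and $\lambda'$ to the same set with $m_i$ replaced by $m$. Thus $\lambda'\ge\lambda$ in each component and $|\lambda'|-|\lambda|=m-m_i$.

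A Schur polynomial has nonnegative coefficients and largest monomial $\tau^\lambda$. Hence $\tau^\lambda\le s_\lambda(\tau)\le s_\lambda(1,\dots,1)\tau^\lambda$, an estimate also used in [KT]. Weyl's formula gives $s_{\lambda'}(1,\dots,1)\le m^{r^2}$. Therefore $|\gamma_i|\le m^{s^2}\theta^{m-m_i}$. ∎

**Lemma 2.6** *For any $D$ nonzero vectors $w\in\mathbf R^n$ there is a vector $v$ of length $\sqrt n$ with $|w\cdot v|\ge\|w\|/(2D)$ for each of them. Every line of direction $v$ meets $[0,1]^n$ within a segment $\{x_0+tv:0\le t\le1\}$. A Borel subset of the cube that meets each such segment in $t$-measure at most $\delta$ has volume at most $n\delta$.*

**Proof:** A random $v$ of length $\sqrt n$ violates each inequality with probability at most $1/(2D)$. The cube has diameter $\sqrt n$, and its projection along $v$ has area at most $\sqrt n$. ∎

**Lemma 2.7** *There are integers $M=\mathrm{poly}(s)$ and $N=\mathrm{poly}(s,\Omega)$ with the following property. Let $f(t)=a_0+\sum_{j\le s}a_j\sigma(u_j(t))$, where $u_j(t)=\omega_jt+b_j$, all parameters are real, and $1\le|\omega_j|\le\Omega$. Let $0<\delta<1$. Then for all $t\in[0,1]$ outside a set of measure $\delta$,*
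$$\Big|\sum_j a_j\,\mathrm{sgn}(u_j(t))\,e^{-m|u_j(t)|}\Big|\le(2/\delta)^N|f(t)|\qquad(M\le m<M+s).\tag{1}$$

**Proof:** Choose $1=M_0<M_1<\dots<M_s=M$ so that each interval $[M_{i-1},M_i)$ contains $2s$ primes. By Chebyshev's estimate we can take $M=\mathrm{poly}(s)$.

*Step 1: An interval on which all gates are saturated.* Let $U\ge1$ be a number that is fixed in Step 2. There is an interval $J=[t_0,t_0+1]$ with $0\le t_0\le s(2U+2)$ on which $|u_j|\ge U$ for all $j$. Replacing $(a_j,u_j)$ by $(-a_j,-u_j)$ and adjusting $a_0$ changes neither $f$ nor the left side of (1). So we may assume that
$$\tau_j(t):=e^{u_j(t)}\le\theta:=e^{-U}\qquad\text{on }J .$$

Let $\gamma=1/((s+2)M^2)$. Link two gates if their slopes differ by less than $\gamma$, and let $C_1,C_2,\dots$ be the connected classes. The slopes in one class have the same sign and differ by less than $s\gamma$. Number the classes so that, among those of equal sign, $|\omega_j|$ increases with the index. With $P_{i,m}=\sum_{j\in C_i}a_j\tau_j^m$ we have on $J$
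$$f=a_0+\sum_i\sum_{m\ge1}(-1)^{m-1}P_{i,m}.$$
We truncate each class at a different place, and set
$$h=a_0+\sum_i\sum_{1\le m<M_i}(-1)^{m-1}P_{i,m},\qquad \Theta=\max_i\sum_{m\ge M_i}\|P_{i,m}\|_J<\infty .$$
Then $\|h\|_J\le\|f\|_J+s\Theta$.

*Step 2: Terms that cannot be cancelled.* Fix a class $C_i$, and assume by symmetry that its slopes are positive. Call a prime $m\in[M_{i-1},M_i)$ *good* if the frequencies $m\omega$ of $P_{i,m}$ have distance at least $\gamma$ from the frequencies of all other terms of $h$. We claim that at least $s$ primes are good.

Nonpositive frequencies have distance at least 1. Consider a positive frequency $m'\omega'$ from another term $P_{i',m'}$ of $h$.

- If $i'<i$, then $m'<M_{i-1}\le m$ and $\omega'<\omega$, so the distance is at least 1.
- If $i'=i$, then $m'\ne m$, so the distance is at least $1-Ms\gamma\ge\gamma$.
- If $i'>i$ and $m'\ge m$, the distance is at least $\omega'-\omega\ge\gamma$.
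- If $i'>i$ and $m'<m$, a distance below $\gamma$ implies $|\omega/\omega'-m'/m|<\gamma$.

Suppose that the last event occurs for one slope $\omega'$ and two different primes $m,\bar m$. The corresponding fractions $m'/m$ and $\bar m'/\bar m$ then differ by less than $(s+2)\gamma=M^{-2}$. This is impossible, because they lie in $(0,1)$ and have different prime denominators below $M$. So each gate spoils at most one of the $2s$ primes, and the claim follows.

For a good prime $m$, apply Lemma 2.4 c) to $h$ with $\eta=\gamma/3$. Take $\psi=1$ near the frequencies of $P_{i,m}$ and $\psi=0$ near the others. This gives $\|P_{i,m}\|_J\le A_1\|h\|_J$. Lemma 2.5, applied with $s$ good primes, now yields
$$\sum_{m\ge M_i}\|P_{i,m}\|_J\le sA_1\|h\|_J\sum_{m\ge M_i}m^{s^2}\theta^{m-M_i+1}\le\theta A_2\|h\|_J .$$
Since $\theta\le1/2$, the bounds $A_1,A_2\ge1$ can be taken of size $2^{\mathrm{poly}(s,\Omega)}$ *independently of $U$*. We now fix $U=\ln(4sA_2)$, which is polynomial in $s$ and $\Omega$. Then $\Theta\le(\|f\|_J+s\Theta)/(4s)$, and hence $s\Theta\le\|f\|_J$. For $P_m=\sum_ja_j\tau_j^m$ we conclude that
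$$\|P_m\|_J\le\|f\|_J\qquad\text{for all }m\ge M.\tag{2}$$

*Step 3: Return to $[0,1]$.* From here on poly means $\mathrm{poly}(s,\Omega)$. Let $t^*\in J$ be a point where $|f|$ is maximal on $J$. Put $r=t_0+1$, and let $\Delta$ be the disc $|z-t^*|\le6r$. On $\Delta$ we have $|\tau_j|\le2^{\mathrm{poly}}$. By (2) and Lemma 2.4 a),
$$\|P_m\|_\Delta\le2^{\mathrm{poly}}\|f\|_J\qquad(M\le m<M+s).\tag{3}$$
Write
$$f=h_0+(-1)^{M-1}F,\qquad h_0=a_0+\sum_{1\le m<M}(-1)^{m-1}P_m,\qquad F=\sum_j\frac{a_j\tau_j^M}{1+\tau_j}.$$
Let $\chi(X)=\prod_j(\tau_j-X)$ and $Q=\chi(-1)=\prod_j(1+\tau_j)$. The expression $(Q-\chi(X))/(1+X)$ is a polynomial in $X$ of degree $s-1$. Its coefficients are bounded by $2^{\mathrm{poly}}$ on $\Delta$, and its value at $X=\tau_j$ is $Q/(1+\tau_j)$. Thus $QF$ is a combination of $P_M,\dots,P_{M+s-1}$ with these coefficients, and $\|QF\|_\Delta\le2^{\mathrm{poly}}\|f\|_J$.

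Since $Q\ge1$ on $J$, we get $\|h_0\|_J\le2^{\mathrm{poly}}\|f\|_J$. Lemma 2.4 a) extends this bound to $\Delta$. The entire function $G=Qf$ therefore satisfies
$$\|G\|_\Delta\le2^{\mathrm{poly}}\|f\|_J,\qquad |G(t^*)|\ge\|f\|_J .$$
By (C) and the bound $|Q|\le 2^{\mathrm{poly}}$, we have on $[0,1]$, outside a set of measure $\delta/2$,
$$|f(t)|\ge(\delta/2)^{\mathrm{poly}}\|f\|_J.\tag{4}$$

Finally discard all $t$ for which some $|u_j(t)|<\delta/(4s)$. They have measure at most $\delta/2$. For the other $t$, each node $\tau_j(t)$ has distance at least $\delta/(8s)$ from 1. On the $\delta/(16s)$-neighborhood of the nodes define $\psi(\tau)=-\tau^{m-M}$ near nodes below 1, and $\psi(\tau)=\tau^{-m-M}$ near nodes above 1. Then $\psi$ is holomorphic, $|\psi|\le1$, and the sum in (1) equals $\sum_ja_j\tau_j^M\psi(\tau_j)$. By Lemma 2.3 this is a combination of $P_M(t),\dots,P_{M+s-1}(t)$ with coefficients of total modulus $(2/\delta)^{\mathrm{poly}}$. Now (3) and (4) give (1). ∎

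We can now complete the *proof of Theorem 2.1.* Choose $v$ for $w_1,\dots,w_s$ by Lemma 2.6, and put
$$\ell=\min_j|w_j\cdot v|,\qquad\Omega=2s\kappa\sqrt n,\qquad\rho=\min(1,\ell),\qquad\delta=\rho\,2^{-k}/(2n).$$
Then $\sqrt n\,\|w_j\|\le\Omega\ell$ for all $j$. On a segment $x_0+(t/\ell)v$ with $0\le t\le\ell$, all slopes have modulus in $[1,\Omega]$. Cover $[0,\ell]$ by $\lceil\ell\rceil$ unit intervals and apply Lemma 2.7 to each. The exceptional fraction of the segment is at most $\lceil\ell\rceil\delta/\ell\le2^{-k}/n$. So outside a set of volume $2^{-k}$ no $u_j(x)$ vanishes, and the numbers $\tau_j=e^{-|u_j(x)|}\in(0,1)$ satisfy
$$\Big|\sum_ja_j\,\mathrm{sgn}(u_j(x))\,\tau_j^m\Big|\le(2/\delta)^N|f(x)|\qquad(M\le m<M+s).\tag{5}$$

The number $\rho$ may be arbitrarily small, and the choice of $p^*$ has to compensate for this. Let $\beta_j=e^{-|b_j|}$, and let $\beta$ run through the list $0,1,\beta_1,\dots,\beta_s$. For an integer $K\ge M$ define
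$$p(\tau)=\prod_\beta\Big(\frac{\beta-\tau}{1+\beta}\Big)^K,\qquad p^*(\tau)=\frac{\tau\,(1-p(\tau))}{1+\tau},\qquad\psi(\tau)=\frac{\tau^{1-M}p(\tau)}{1+\tau}.$$
Since $p(-1)=1$, the function $p^*$ is a polynomial. Furthermore
$$f(x)-\tilde f(x)=-\sum_ja_j\,\mathrm{sgn}(u_j(x))\,\tau_j^M\psi(\tau_j).$$

Let $\eta=\rho/(4(s+2))$ and $\xi=\min(1,2\Omega\rho)$, and suppose that $|\tau-\tau_j|\le\eta$. Every quotient $|\beta-\tau|/(1+\beta)$ is at most $1+\eta$. The quotient for $\beta=1$ is at most $(1+\eta)/2$. The quotient for $\beta_j$ is at most $(1+\eta)\xi$, because $|\tau_j-\beta_j|\le|w_j\cdot x|\le\Omega\ell$. The factor for $\beta=0$ absorbs $\tau^{1-M}$. Hence $\psi$ is holomorphic at $\tau$ and $|\psi(\tau)|\le2(2\xi/3)^K$.

Using Lemma 2.3, inequality (5) and $1/\rho\le2\Omega/\xi$, we obtain
$$|f(x)-\tilde f(x)|\le(2/3)^K\,\xi^{K-N-s}\,2^{\mathrm{poly}(n,s,\kappa,k)}\,|f(x)|,$$
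where the polynomial does not depend on $K$. A suitable $K=\mathrm{poly}(n,s,\kappa,k)$ proves the theorem. ∎

## 3 Upper Bounds for Neural Nets with One Sigmoid Layer

**Theorem 3.1** *Let $\mathcal N$ be a $\sigma$-net of constant depth with $n$ inputs, size $S$ and spread $\kappa$, and let $k\ge1$. There is a threshold circuit of size $\mathrm{poly}(n,S,\kappa,k)$ and depth $O(\log(nS\kappa k))$ that outputs $\mathcal N(x)$ for all $x\in[0,1]^n$ outside a set of volume at most $2^{-k}$.*

Let $0<\eta<1/2$. We say that $\mathcal N$ computes $F:\{0,1\}^n\to\{0,1\}$ with *tolerance* $\eta$ if $\mathcal N(x')=F(x)$ whenever $x\in\{0,1\}^n$, $x'\in[0,1]^n$ and $\|x'-x\|_\infty\le\eta$.

**Corollary 3.2** *Boolean functions that are computed with tolerance $2^{-\mathrm{poly}(n)}$ by $\sigma$-nets of constant depth, polynomial size and polynomial spread lie in nonuniform $TC^1$, and hence in P/poly.*

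**Proof:** Apply Theorem 3.1 with $2^{-k}<\eta^n$. For $\zeta\in[0,\eta]^n$ and boolean $x$, let $x^\zeta$ have the coordinates $|x_i-\zeta_i|$. The set of all $\zeta$ for which some $x^\zeta$ is exceptional has volume at most $2^{-k}$. Fix a $\zeta$ outside this set. Each digit of $x^\zeta_i$ depends only on $x_i$, so we can run the circuit on $x^\zeta$. ∎

**Remark 3.3** Every function in $TC^0$ is computed by such nets, with spread 1. So their power lies between $TC^0$ and $TC^1$. Tolerance is a condition on the position of the decision boundary. It puts no lower bound on the gap between a gate input and a threshold, even relative to the weights.

**Proof of Theorem 3.1:** We first study exponential sums with arbitrary frequencies $\lambda_1,\dots,\lambda_m\in\mathbf R^n$. Link two frequencies if their distance is less than 1, and call the connected classes *clusters*. Choose a member $\mu_C$ of each cluster $C$. Let $V_C$ be the real span of the functions $e^{(\lambda-\mu_C)\cdot x}$ with $\lambda\in C$. Its frequencies have length at most $m$. We give $V_C$ the supremum norm on the cube.

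**Lemma 3.4** *Let $g(x)=\sum_Ce^{\mu_C\cdot x}G_C(x)$ with $G_C\in V_C$. For all $x\in[0,1]^n$ outside a set of volume $2^{-k}$,*
$$|g(x)|\ge2^{-\mathrm{poly}(n,m,k)}\max_Ce^{\mu_C\cdot x}\|G_C\| .$$

**Proof:** By a union bound it suffices to treat one cluster $C$. After division by $e^{\mu_C\cdot x}$ we may assume that $\mu_C=0$. Let $0<\delta<1$, and let poly mean $\mathrm{poly}(n,m)$.

Fix the coordinates of $x$ one after the other. By Lemma 2.4 b), each step lowers the supremum of $|G_C|$ over the remaining coordinates by at most a factor $(2/\delta)^{\mathrm{poly}}$, except for a set of values of measure $\delta$. So outside a set of volume $n\delta$,
$$|G_C(x)|\ge(\delta/2)^{\mathrm{poly}}\|G_C\|.\tag{6}$$

Next choose $v$ by Lemma 2.6 for the differences between frequencies inside and outside $C$. Restrict $g$ to a segment $x_0+tv$, $0\le t\le1$, on which $G_C$ does not vanish identically. The frequencies from $C$ now lie in $[-m\sqrt n,m\sqrt n]$. The others, $\nu_1,\dots,\nu_r$, have distance at least $1/(2m^2)$ from them. Define
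$$g_0=g,\qquad g_l=\frac{g_{l-1}'-\nu_lg_{l-1}}{1+|\nu_l|}\quad(1\le l\le r).$$
Then $g_r$ arises from $G_C$ by multiplying the term of frequency $z$ by $q(z)=\prod_l(z-\nu_l)/(1+|\nu_l|)$. On the $1/(4m^2)$-neighborhood of the frequencies from $C$ we have $|1/q|\le2^{\mathrm{poly}}$. By Lemma 2.4 c) and b), outside a set of measure $\delta$,
$$|g_r(t)|\ge(\delta/2)^{\mathrm{poly}}\max_{0\le t'\le1}|G_C(x_0+t'v)| .$$

We descend from $g_r$ to $g_0$ by the usual van der Corput argument. Let $a>0$. At a point where $|g_l|\ge a$ and $|g_{l-1}|\le\delta a/2$, we have $|g_{l-1}'|\ge a$. A real exponential sum with at most $m$ terms has at most $m$ intervals of monotonicity. On each of them such points have measure at most $\delta$.

After $r$ steps we get $|g|\ge(\delta/2)^{\mathrm{poly}}|G_C|$ on the segment, outside a set of measure $(m^2+1)\delta$. Combine this with Lemma 2.6 and (6), and take $\delta=2^{-k}/\mathrm{poly}(n,m)$. ∎

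The next lemma is the decomposition of Frank and Tardos [FT], with a precision parameter.

**Lemma 3.5** *For $\beta\in\mathbf R^m$ and an integer $E\ge1$ there are at most $m$ integer vectors $z_h$, of bit-length $\mathrm{poly}(m,E)$, and reals $\Lambda_h>0$ such that the following holds for every $y\in\{0,1\}^m$. If all $z_h\cdot y$ vanish, then $\beta\cdot y=0$. Otherwise the first $h$ with $z_h\cdot y\ne0$ satisfies $|\beta\cdot y-\Lambda_h\,z_h\cdot y|\le2^{-E}\Lambda_h$.*

**Proof:** Let $\beta\ne0$. Dirichlet's theorem gives a positive integer $q\le(m2^E)^m$ and an integer vector $z_1$ within $2^{-E}/m$ of $q\beta/\|\beta\|_\infty$ in every coordinate. Put $\Lambda_1=\|\beta\|_\infty/q$. The vector $\beta'=\beta-\Lambda_1z_1$ satisfies $|\beta'\cdot y|\le2^{-E}\Lambda_1$ and has smaller support than $\beta$. Continue with $\beta'$. ∎

We also need a fact about affine functions $B\ne0$. Let $\|B\|$ be the largest modulus of the $n+1$ coefficients. For $\eta\le1/2$,
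$$|B(x)|\ge\eta\|B\|\quad\text{outside a subset of the cube of volume }4n\eta.\tag{7}$$
Indeed, either some variable has a coefficient of modulus at least $\|B\|/(2n)$, or $|B|\ge\|B\|/2$ on the whole cube. Where (7) holds, the sign of $B(x)$ can be computed from $O(\log(n/\eta))$ digits of each coordinate of $x$ and of each coefficient of $B/\|B\|$.

**Lemma 3.6** *Let $\alpha_i\in\mathbf R$ and $\lambda_i\in\mathbf R^n$ be arbitrary, and put $g_y(x)=\sum_{i\le m}y_i\alpha_ie^{\lambda_i\cdot x}$. There is a threshold circuit of size $\mathrm{poly}(n,m,k)$ and logarithmic depth that computes $\mathrm{sgn}\,g_y(x)\in\{-1,0,1\}$ for all $y\in\{0,1\}^m$ and all $x\in[0,1]^n$ outside one set of volume $2^{-k}$.*

**Proof:** Here poly means $\mathrm{poly}(n,m,k)$. Apply Lemma 3.4 to each of the $2^m$ functions $g_y$, with $k+m+1$ in place of $k$. Let $2^{-L}$ be the resulting factor.

In each $V_C$ choose an Auerbach basis $(\varphi_{C,l})_l$. This means that the basis functions and their coordinate functionals all have norm 1. Then
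$$g_y(x)=\sum_{C,l}(\beta_{C,l}\cdot y)\,\varphi_{C,l}(x)\,e^{\mu_C\cdot x}$$
with fixed real vectors $\beta_{C,l}$. The sum has at most $m$ terms. Outside the exceptional set,
$$|g_y(x)|\ge2^{-L}|\beta_{C,l}\cdot y|\,e^{\mu_C\cdot x}\qquad\text{for all }C,l.\tag{8}$$

*Evaluation of the basis functions.* Their coefficients with respect to the exponentials may be arbitrarily large. We avoid these coefficients by using a matrix product, a familiar device from the theory of algebraic branching programs [Ni].

The space $V_C$ is invariant under translations. Hence the vector $\Phi=(\varphi_{C,l})_l$ satisfies $\Phi(x+2^{-b}\mathbf e_i)=T_{i,b}\,\Phi(x)$ for fixed matrices $T_{i,b}$, where $\mathbf e_i$ is the $i$-th unit vector and $b\ge1$. By Lemma 2.4 a), the entries of these matrices and the partial derivatives of $\Phi$ on the cube are bounded by $2^{\mathrm{poly}}$.

Truncate $x$ to polynomially many digits. The value of $\Phi$ at the truncated point is obtained from $\Phi(0)$ by applying $T_{i,b}$ for every digit that equals 1. Round $\Phi(0)$ and all matrices to sufficiently many bits, and multiply along a balanced tree. Multiplication and iterated addition of integers are in $TC^0$ [CSV]. So $\Phi(x)$ is obtained to any polynomial number of bits in polynomial size and logarithmic depth.

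*Evaluation of the sign.* Apply Lemma 3.5 to each $\beta_{C,l}$, with $E=L+\lceil\log_2m\rceil+3$. For an index $\iota=(C,l,h)$ let $z_\iota$ and $\Lambda_\iota$ be the resulting data, and put
$$\varphi_\iota=\varphi_{C,l},\qquad A_\iota(x)=\mu_C\cdot x+\ln\Lambda_\iota .$$
Call $\iota$ *active* if $h$ is the first index for $(C,l)$ with $z_\iota\cdot y\ne0$. Integer arithmetic determines the active indices. If there are none, then $g_y=0$.

Otherwise let $*$ be the first active index for which $A_*(x)$ is maximal. By (8) and Lemma 3.5, $|g_y(x)|e^{-A_*(x)}\ge2^{-L-1}$. Choose $\Gamma=\mathrm{poly}$ so that $m\|z_\iota\|_1e^{-\Gamma}\le2^{-L-3}$ for all $\iota$. Then
$$\sum_{\iota\text{ active},\ A_\iota(x)-A_*(x)\ge-\Gamma}(z_\iota\cdot y)\,\varphi_\iota(x)\,e^{A_\iota(x)-A_*(x)}\tag{9}$$
differs from $g_y(x)e^{-A_*(x)}$ by at most $2^{-L-2}$. Therefore (9) has the sign of $g_y(x)$, and its modulus is at least $2^{-L-2}$.

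Apply (7) to all nonzero functions among the $A_\iota-A_{\iota'}$ and $A_\iota-A_{\iota'}+\Gamma$. With a suitable $\eta=2^{-\mathrm{poly}}$ this excludes a further volume of at most $2^{-k-1}$. For all other $x$ the circuit can determine $*$ and the range of summation in (9).

An exponent $B=A_\iota-A_*$ that occurs in (9) satisfies $-\Gamma\le B(x)\le0$. Hence $\|B\|\le\Gamma/\eta$, and $e^{B(x)}$ can be computed to polynomially many bits from its Taylor series. The circuit can thus evaluate (9) with error less than $2^{-L-2}$. ∎

We can now complete the *proof of Theorem 3.1.* For each piecewise linear gate and each of its pieces, introduce a bit which indicates that this piece is used. These bits and the output are determined by at most $S^2+1$ comparisons with thresholds.

As in [Ma], we multiply out the weights along all paths and regard each product as one real parameter. Every comparison then asks for the sign of an expression
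$$\sum_{i\le m_0}c_i\,\vartheta_i\,X_i,\qquad m_0=S^{O(d)}.\tag{10}$$
Here $\vartheta_i$ is a fixed real, $X_i$ is 1 or one of the $\sigma(u_j(x))$, and $c_i$ is a conjunction of indicator bits from earlier comparisons.

Apply Theorem 2.1, with $k'=k+m_0+O(\log S)$, to every comparison and every $c\in\{0,1\}^{m_0}$. Outside a total volume of $2^{-k-2}$, no sign in (10) changes when $\sigma$ is replaced by $\tilde\sigma$. By (7), all signs of the $u_j(x)$ can be computed outside another set of volume $2^{-k-2}$.

After the replacement, (10) is a sum $g_y(x)$ with $\mathrm{poly}(n,S,\kappa,k)$ terms. Each $y_i$ is a conjunction of indicator bits and of at most one bit $[u_j(x)>0]$ or $[u_j(x)\le0]$. Lemma 3.6 provides a circuit for each comparison, and we let their exceptional sets have total volume at most $2^{-k-1}$. These sets do not depend on $y$, so it does no harm that $y$ depends on $x$. The circuits are composed in $O(d)$ rounds. ∎

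**Remark 3.7** Suppose that the first layer computes the exponentials $e^{u_j(x)}$, or the softmax values $e^{u_j(x)}/\sum_ie^{u_i(x)}$. Then the conclusion of Theorem 3.1 holds with no dependence on $\kappa$, and the later gates may be piecewise polynomial of bounded degree and order. Indeed, after clearing a bounded power of the softmax denominator, each comparison is already of the form treated in Lemma 3.6.

## 4 PAC-Learning on Neural Nets with One Sigmoid Layer

The learning results of [Ma] concern a fixed net with piecewise polynomial gates and arbitrary distributions. Here the number of inputs is fixed, but the net may grow. In exchange we need a bound on the density of the distribution. The first step, which holds for every $n$, replaces the whole net by one high order gate.

**Theorem 4.1** *For $\mathcal N$ and $k$ as in Theorem 3.1 there is a real polynomial $R$ of degree $\mathrm{poly}(n,S,\kappa,k)$ such that $\mathcal N(x)=\mathcal H(R(x))$ for all $x\in[0,1]^n$ outside a set of volume $2^{-k}$.*

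**Proof:** We repeat the simulation of section 3 with real arithmetic on $x$. By Lemma 2.4 a), applied to each variable in turn, every $\varphi_\iota$ is bounded by $2^{\mathrm{poly}}$ on the complex polydisc of radius 4. So in (9) we may replace $\varphi_\iota$, as well as the exponential function on $[-\Gamma,0]$, by Taylor polynomials of polynomial degree, with total error at most $2^{-L-4}$. Terms whose exponent $B$ has $\|B\|>\Gamma/\eta$ never occur for nonexceptional $x$, and we omit them.

We obtain a circuit of constant depth and polynomial size in which every gate applies $\mathcal H$ to a polynomial in $x$ and in earlier bits. These polynomials have polynomial degree, and their coefficients have total modulus at most $2^{\mathrm{poly}}$. For nonexceptional $x$ we can arrange that their values have modulus at least $2^{-\mathrm{poly}}$. To this end we normalize the affine functions, compare integers with half-integers, and compare (9) with $\pm2^{-L-3}$, reading (9) as 0 if no index is active.

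We now use rational approximation, as in [BRS]. By Newman's construction [Ne], for every $\ell$ there is a rational function of degree $\mathrm{poly}(\ell)$ that is within $2^{-\ell}$ of $\mathcal H(t)$ for $2^{-\ell}\le|t|\le2^\ell$. Substitute it for every $\mathcal H$. If $\ell$ is a sufficiently large polynomial, induction over the layers shows that every bit is reproduced within $2^{-\ell}$ for nonexceptional $x$.

Passing to a common denominator multiplies the degree by a polynomial in each layer. So the output is a quotient $p_1/p_2$ of polynomial degree, with $p_2(x)\ne0$ for nonexceptional $x$. Take $R=(2p_1-p_2)p_2$. ∎

**Theorem 4.2** *Fix $n$ and $d$. There is an algorithm that learns every $\sigma$-net with $n$ inputs, depth $d$, size at most $S$ and spread at most $\kappa$ from random examples, under every distribution on $[0,1]^n$ with density at most $2^k$. Given $S,\kappa,k,\varepsilon,\delta$, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\varepsilon$. It uses $\mathrm{poly}(S,\kappa,k,1/\varepsilon,\log(1/\delta))$ bit operations. The hypothesis is a single high order threshold gate, applied to the truncated input.*

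**Proof:** Take $R$ from Theorem 4.1, with a parameter $k'$. Apply the inequalities of Remez and Markov [BE] in each variable. They show that truncating $x$ to polynomially many digits does not change $\mathcal H(R(x))$, outside a further set of volume $2^{-k'}$. Let $F$ be the resulting concept on truncated inputs. It differs from $\mathcal N$ with probability at most $2^{k+1-k'}$.

Since $n$ is fixed, $F$ is a halfspace in polynomially many monomials. By [BEHW] there is a sample size $m\ge1/\varepsilon$, polynomial in $S,\kappa,k',1/\varepsilon$ and $\log(1/\delta)$, with the following property. With probability at least $1-\delta/2$, every such halfspace that agrees with $F$ on the sample has error at most $\varepsilon/2$ with respect to $F$.

Choose $k'=O(k+\log(S\kappa/(\varepsilon\delta)))$ so that $m2^{k+1-k'}\le\delta/2$. Then $F$ and $\mathcal N$ differ with probability at most $\varepsilon/2$, and they agree on the whole sample with probability at least $1-\delta/2$. In that case linear programming finds a consistent halfspace in polynomial time. ∎
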